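# Online Classification with Non-Decomposable Metrics: Minimax Regret beyond Concavity

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider a learner who labels a stream of $T$ i.i.d. instances and is judged by a function of the final confusion matrix. A greedy rule is known to have regret $O(\log T)$ when this function is smooth and concave. Its analysis for the F-measure and other linear-fractional metrics was left open. We show that its regret is $O(\sqrt T)$ for these metrics, and for all smooth non-degenerate quasi-concave metrics, with any number of classes. We then determine the minimax regret of regular binary metrics. For a quasi-concave metric it is governed by an explicit modulus of the level curves: we prove upper and lower bounds that agree up to a logarithmic factor, and up to a constant if the metric is semialgebraic. A single non-convex level curve raises the regret to order $T^{2/3}$. The possible rates for semialgebraic metrics are therefore $O(1)$, $\log T$, $T^\gamma$ with $\gamma\in(0,\frac12]$ rational, and $T^{2/3}$, and all of them occur.

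## 1 Introduction

### 1.1 Background and motivation

Classifiers for imbalanced data are usually evaluated by the F-measure, the Jaccard index, the G-mean or the Matthews correlation coefficient. These metrics are *non-decomposable*: they are nonlinear functions of the whole confusion matrix. Knowing the probability that an instance is positive then does not tell us how to label it. The best classifier compares this probability with a threshold, and the threshold depends on the entire population. A learner who labels instances as they arrive must find the threshold along the way, and early mistakes stay in the confusion matrix.

Kotłowski et al. (2024) formalized this problem. They proposed a greedy rule, OMMA, and proved logarithmic regret for smooth concave metrics. Many common metrics are not concave, and they left the analysis of the rule for linear-fractional metrics to future work. For the F-measure the rule goes back to Busa-Fekete et al. (2015), who proved consistency without a rate. Behind this question lies a broader one: given a metric, what is the smallest achievable regret, and which property of the metric decides it? We answer the first question for any number of classes and the second for two classes.

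### 1.2 Contributions

Regret is cumulative throughout, so it equals $T$ times the expected loss in the metric.

∘ We prove that OMMA has regret $O(\sqrt T)$ for linear-fractional metrics and for smooth non-degenerate quasi-concave metrics (Theorem 1). The bound has no logarithmic factor, covers multi-class and multi-label problems, and allows estimated label probabilities.

∘ To each regular quasi-concave binary metric we attach a modulus $\omega$. A greedy rule has regret $O(\log T+\sum_{t\le T}\omega(t^{-1/2}))$. Unless the optimal threshold is a fixed constant, every policy has worst-case regret $\Omega(\log T+T\omega(T^{-1/2}))$ (Theorems 2 and 3). This characterization is our main result.

∘ We show that one non-convex level curve forces minimax regret $\Theta(T^{2/3})$ (Theorems 4 and 5).

∘ We deduce the full list of rates for semialgebraic metrics, and realize every rational exponent in $(0,\frac12]$ by a polynomial metric (Theorem 6). For example, the minimax regret is of order $\log T$ for two-class macro-$F_1$, $\sqrt T$ for $F_1$, and $T^{2/3}$ for the Matthews coefficient.

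### 1.3 Organization of the paper

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats quasi-concave metrics, and Section 5 treats metrics with a non-convex level curve. Section 6 gives the resulting classification with examples, and Section 7 lists open questions. All proofs are in the appendices.

## 2 Literature

In the batch setting, optimal classifiers for many metrics are known to be threshold rules (Koyejo et al., 2014; Narasimhan et al., 2014). Yan et al. (2018) describe the threshold by a fixed-point equation, and our Proposition 1 is a variant of their description that allows atoms. Narasimhan et al. (2015) optimize concave metrics by the Frank–Wolfe method. Studying a metric through its level curves, or *isometrics*, follows Flach (2003).

In the online setting, the closest work is Kotłowski et al. (2024). We use their protocol and their rule, and our proof of Theorem 2 starts from the usual Frank–Wolfe recursion for concave objectives. Liu et al. (2018) learn the F-measure threshold at rate $T^{-1/2}\log T$ with a different algorithm. A recent preprint (arXiv:2612.26310) gives a stochastic Dinkelbach method whose regret for linear-fractional metrics is of order $\sqrt T$ up to logarithmic factors. Theorem 1 removes these factors, covers a larger class, and applies to the original greedy rule. We know of no earlier matching bounds for general metrics.

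Ratio objectives also arise in operations research. Neely (2021), for renewal systems, and Peeters et al. (2021), for assortment planning, track the optimal ratio by a Robbins–Monro scheme with a suitably large step size. Both obtain logarithmic regret under curvature, and Neely obtains $\sqrt T$ without it. Both give matching lower bounds in their own models. Our logarithmic lower bound uses a device of Peeters et al.: a set-valued decision is summarized by its volume, and the Van Trees inequality is applied to that number.

Finally, describing a minimax rate by a modulus is classical in statistics (Donoho and Liu, 1991). Our list of rates resembles the one for finite partial monitoring (Bartók et al., 2014), although here every label is revealed.

## 3 Model

In period $t=1,\dots,T$ an instance arrives with a *score* $\eta_t\in[0,1]$ and a hidden label $Y_t\in\{0,1\}$, where $\mathbb P(Y_t=1\mid\eta_t)=\eta_t$. The pairs $(\eta_t,Y_t)$ are i.i.d., and the law $P$ of the score is unknown. The learner sees $\eta_t$, predicts $A_t\in\{0,1\}$, and then sees $Y_t$. A *policy* may randomize and may depend on $T$. Put
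$$O_t:=(Y_t,A_t,A_tY_t),\qquad C_t:=\frac1t\sum_{i\le t}O_i .$$

A *confusion vector* $C=(p,u,v)$ thus lists the frequencies of positive labels, positive predictions and true positives. Its false negatives and false positives are $\mathrm{FN}=p-v$ and $\mathrm{FP}=u-v$. Let $\mathcal C$ be the convex hull of the four possible values of $O_t$. A *slice* is a subset on which $p$ is fixed. A *metric* is a bounded measurable function $\psi$ on $\mathcal C$.

A *classifier* is a measurable function $h:[0,1]\to[0,1]$, giving the probability of predicting 1. It is a *threshold rule* with threshold $\theta$ if it equals 0 below $\theta$ and 1 above $\theta$. The vectors
$$C(h,P):=\int\big(\eta,\;h(\eta),\;\eta h(\eta)\big)\,\mathrm dP(\eta)$$
form a compact convex set $K(P)$. We write $\psi^*(P):=\sup_{K(P)}\psi$, and define the *regret* of a policy $\pi$ as
$$\Delta_\pi(T,P):=T\big(\psi^*(P)-\mathbb E_\pi\psi(C_T)\big).$$

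Common metrics are singular when a class vanishes, so we restrict the prevalence and the optimal value. Fix a rectangle $\mathcal Z=[p_-,p_+]\times[c_-,c_+]$ with non-empty interior. Let $\mathcal P$ consist of all $P$ with $(\int\eta\,\mathrm dP,\ \psi^*(P))\in\mathcal Z$. No density or margin condition is imposed. The worst-case and minimax regrets are
$$\Delta_\pi(T):=\sup_{P\in\mathcal P}\Delta_\pi(T,P),\qquad \Delta^*(T):=\inf_\pi\Delta_\pi(T).$$

Let $\mathcal Z'=[p'_-,p'_+]\times[c'_-,c'_+]\subset(0,1)\times\mathbb R$ contain $\mathcal Z$ in its interior, and put
$$\mathcal D:=\{C\in\mathcal C:p\in[p'_-,p'_+]\},\qquad \mathcal B:=\{C\in\mathcal C:(p,\psi(C))\in\mathcal Z'\}.$$
The two constant classifiers have confusion vectors $C^0=(p,0,0)$ and $C^1=(p,1,p)$. We call $\psi$ *regular* if it satisfies the next assumption, which is in force everywhere except in Theorem 1. Smoothness at a boundary point means that a smooth local extension exists.

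**Assumption 1.**

(i) $\psi$ is continuous on $\mathcal D$ and three times continuously differentiable near $\mathcal B$.

(ii) $\psi_u<0<\psi_u+\psi_v$ on $\mathcal B$.

(iii) For $p\in[p'_-,p'_+]$, we have $\psi(p,p,p)>c'_+$ and $\psi(C^0),\psi(C^1)<c'_-$.

(iv) $\langle\nabla\psi(C),C-C^j\rangle>0$ on $\mathcal B$, for $j=0,1$.

Part (ii) says that both kinds of error hurt. Part (iii) places the levels of interest between the constant classifiers and the perfect one. Part (iv) says that overwriting a few randomly chosen predictions with a constant hurts; only the lower bounds use it.

We write $a\lesssim b$ for $a\le Lb$, and $a\asymp b$ if also $b\lesssim a$. Here $L$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $\psi$, $\mathcal Z$ and $\mathcal Z'$, and in Theorem 1 only on the objects in Assumption 2.

The *threshold function* of the metric is $\tau:=-\psi_u/\psi_v$, which takes values in $(0,1)$ on $\mathcal B$. It is convenient to describe $\mathcal B$ along rays from the perfect classifier.

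**Lemma 1.** *For $z=(p,c)\in\mathcal Z'$ and $w\in[0,1]$, consider the points of $\mathcal C$ with prevalence $p$ and*
$$\mathrm{FN}=p\,r\,(1-w),\qquad \mathrm{FP}=(1-p)\,r\,w,\qquad r\ge0.$$
*Exactly one of them, $\Gamma(z,w)$ with $r=r(z,w)>0$, has $\psi=c$. We have $\psi>c$ for smaller $r$ and $\psi<c$ for larger $r$. The map $\Gamma:\mathcal Z'\times[0,1]\to\mathcal B$ is onto and three times continuously differentiable. Its components satisfy $u_w\asymp1$ and $v_w=\tau u_w$.*

From now on we also regard $u$, $v$, $\mathrm{FN}$, $\mathrm{FP}$ and $\tau$ as functions of $(p,c,w)$, and subscripts on them are derivatives in these coordinates. The curve $\Gamma(z,\cdot)$ is an *isometric*, and $\tau(z,w)$ is its slope in the $(u,v)$-plane.

We call $\psi$ *quasi-concave* if $\tau(z,\cdot)$ is non-decreasing for all $z\in\mathcal Z'$. Equivalently, the corresponding sets $\{\psi\ge c\}$ are convex in each slice. We say that $\psi$ *has a non-convex isometric* if $\tau(z,\cdot)$ fails to be non-decreasing for some $z\in\mathcal Z$. Since $\mathcal Z'$ may be shrunk, one of these two cases applies unless non-convex isometrics accumulate on the boundary of $\mathcal Z$ from outside. An arbitrarily small change of $\mathcal Z$ removes this coincidence, and we exclude it.

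**Remark 1.** Kotłowski et al. (2024) compare with the largest value of $\mathbb E\psi(C_T)$ over fixed deterministic classifiers. By Taylor expansion (see (A.3)), that benchmark is at most $\psi^*+O(1/T)$. It is at least $\psi^*-O(1/T)$ when some optimal classifier is deterministic, as in all our hard instances. Our bounds therefore hold for their benchmark too.

## 4 Quasi-concave metrics

We show that greedy prediction has regret $O(\sqrt T)$, identify when it does better, and prove that no policy improves on it substantially. The arguments are outlined here and carried out in Appendix B.

### 4.1 Full information optimal solution

An optimal classifier uses the threshold that the metric assigns to its own confusion vector.

**Proposition 1.** *Let $C=C(h,P)\in\mathcal B$. If $C$ maximizes $\psi$ on $K(P)$, then $h$ is $P$-almost everywhere a threshold rule with threshold $\tau(C)$. If $\psi$ is quasi-concave, the converse holds.*

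For $F_1=2v/(p+u)$ we have $\tau=\psi/2$. This recovers the known fact that the optimal threshold is half the optimal value.

### 4.2 A policy for incomplete information

The greedy policy replaces the unknown optimal confusion vector by the current one. Its parameters are a function $f$ and a set $J$ of prevalences on which $f$ is differentiable.

---

**Greedy policy GR$(f,J)$**

1. **Initialization.** Choose $A_1$ arbitrarily, observe $Y_1$, and set $t:=1$.
2. **Prediction.** If the prevalence of $C_t$ lies in $J$, choose $A_{t+1}$ to maximize the expectation of $\langle\nabla f(C_t),O_{t+1}\rangle$ given the score. Otherwise choose it arbitrarily.
3. **Update.** Observe $Y_{t+1}$, compute $C_{t+1}$, and increase $t$. Return to Step 2 while $t<T$.

---

OMMA is an instance of GR$(\psi,J)$ for every such $J$. On $\mathcal B$ it predicts 1 when $\eta_{t+1}>\tau(C_t)$.

### 4.3 Regret upper bound

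Our first bound holds in the general protocol of Kotłowski et al. (2024). There, labels and predictions are binary vectors from given finite sets, and $O_t$ is the confusion matrix of the pair $(Y_t,A_t)$. The linear map $p(\cdot)$ returns the label frequencies, and $\mathcal C$, $K(P)$ and the regret are defined as before. Step 2 may use an estimate $\hat\eta_t$ of the vector $\eta_t$ of label probabilities, computed from the current instance and the past. Put $\mathrm{err}_t:=\mathbb E|\hat\eta_t-\eta_t|$.

**Assumption 2.** The set $J$ is compact and convex, and contains all label frequencies within distance $\rho>0$ of the true ones. With $\mathcal D_J:=\{C\in\mathcal C:p(C)\in J\}$, one of the following holds.

(a) On $\mathcal D_J$ we have $\psi=a/b$, with $a,b$ affine and $b>0$.

(b) There is a vector $\nu$ with $p(\nu)=0$ such that $\psi$ extends to a twice continuously differentiable function on $\mathcal D_J-[0,1]\nu$ with convex superlevel sets in each slice. Moreover, $\langle\nabla\psi,\nu\rangle\ge m_0>0$ on $K(P)$.

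**Theorem 1.** *Under Assumption 2, the policy $\pi=\mathrm{GR}(\psi,J)$ satisfies*
$$\Delta_\pi(T,P)\lesssim\sqrt T+\sum_{t=1}^T(T/t)^{1/4}\,\mathrm{err}_t .$$
*With exact scores, $\mathbb E(\psi(C_T)-\psi^*)^2\lesssim1/T$.*

In particular, the regret is $O(\sqrt T)$ whenever $\mathrm{err}_t=O(t^{-1/2})$.

The difficulty is the step size. Each period shrinks the optimality gap by a factor of about $1-\gamma/t$, and the standard analysis of stochastic approximation needs $\gamma>\frac12$. Concavity gives $\gamma\ge1$. Without concavity $\gamma$ can be small, and the rule has no parameter to compensate. We bound $\gamma$ from below by the ratio of two values of one bounded monotone function of the gap. Such a ratio can be small at only boundedly many scales, and these cost a constant factor in total.

We now return to the binary model with exact scores. Define
$$s(z,w):=\max\{|\tau_p(z,w)|,|\tau_c(z,w)|\},$$
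$$\ell(z,w,y):=\mathrm{vol}\{w'\in[0,1]:|\tau(z,w')-\tau(z,w)|\le y\},$$
and the *modulus*
$$\omega(\varepsilon):=\sup_{z\in\mathcal Z,\;w\in[0,1]}\varepsilon\, s(z,w)\;\ell\big(z,w,\varepsilon s(z,w)\big).$$
An error $\varepsilon$ in the prevalence or the optimal value moves the threshold by about $\varepsilon s$. The factor $\ell$ measures how many instances can be affected before the curvature of the isometric corrects the threshold. Clearly $\omega$ is non-decreasing and $\omega(\varepsilon)\lesssim\varepsilon$.

Assumption 1 gives no smoothness outside $\mathcal B$, so we first modify the metric there.

**Lemma 2.** *Let $\psi$ be quasi-concave. There are compact intervals $J$ and $I$, with $\mathcal Z$ in the interior of $J\times I$, and a twice continuously differentiable $\tilde\psi$ on $\mathcal C$ with the following properties. On $\mathcal D_J$ we have $\{\tilde\psi\ge c\}=\{\psi\ge c\}$ for all $c\in I$. Moreover, $\tilde\psi$ satisfies Assumption 2(b) uniformly over $P\in\mathcal P$.*

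**Theorem 2.** *Let $\psi$ be quasi-concave and $\pi=\mathrm{GR}(\tilde\psi,J)$. For all $T\ge2$,*
$$\Delta_\pi(T)\lesssim\log T+\sum_{t=1}^T\omega(t^{-1/2}).$$

The regret added in period $t$ is, up to $O(1/t)$, at most the amount by which the concavity inequality fails between $C_t$ and an optimum. These two points may be far apart. By Theorem 1, however, their prevalences and metric values differ by about $t^{-1/2}$. For such pairs the failure is controlled by $\omega$.

**Remark 2.** If $\psi$ itself satisfies Assumption 2 uniformly over $\mathcal P$, then Theorem 2 holds for unmodified OMMA. In the proof, take for $\tilde\psi$ the product of $\psi$ and a smooth cutoff in $p$.

### 4.4 Regret lower bound

**Theorem 3.** *Let $\psi$ be quasi-concave, and suppose that $\tau$ is not constant on $\mathcal Z\times[0,1]$. For all sufficiently large $T$,*
$$\Delta^*(T)\gtrsim\log T+T\,\omega(T^{-1/2}).$$

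For the second term we take an arc that nearly attains $\omega$, and place an atom of scores at its slope. We then build two nearly indistinguishable laws, one requiring the label 0 on the atom and the other the label 1.

A testing argument alone does not finish the proof. Because $\psi$ is not concave, a policy can *gain* by correlating its predictions with the sampling noise, and this gain can have the same order as the loss. We show that the gain is proportional to the same sensitivity $s$ that appears in $\omega$. Separating the two laws by a large constant times $T^{-1/2}$ then makes the loss dominate.

**Remark 3.** Lemma 3 in Appendix B gives $\omega(t^{-1/2})\lesssim(1+T\omega(T^{-1/2}))/t$ for $t\le T$. Theorems 2 and 3 therefore always agree up to a factor $\log T$.

## 5 Metrics with a non-convex isometric

Without quasi-concavity, the finer shape of the metric no longer affects the rate. Proofs for this section are in Appendix C.

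### 5.1 Full information optimal solution

Optimal classifiers are still threshold rules. However, two of them can tie while all their proper mixtures are worse.

**Proposition 2.** *Suppose that $\psi$ has a non-convex isometric. There are laws $P_a\in\mathcal P$, $|a|\le a_0$, on four common atoms, with weights that are affine in $a$ and bounded away from zero, and one atom $\theta$ for which the following holds. Put $h^1=\mathbf 1\{\eta>\theta\}$, $h^2=\mathbf 1\{\eta\ge\theta\}$ and $f_a(h)=\psi(C(h,P_a))$. Then:*

*(i) for every classifier $h$, $\;f_a(h)\le\max_{j=1,2}\{f_a(h^j)-\kappa|h(\theta)-h^j(\theta)|\}$;*

*(ii) $f_a(h^1)-f_a(h^2)$ has the sign of $a$ and absolute value at least $\kappa|a|$.*

### 5.2 A policy for incomplete information

Since mixing is costly, the policy chooses a classifier only once.

---

**Observe-then-commit policy OC$(n)$**

1. **Observation.** Predict 0 for $n$ periods, and let $\hat P$ be the empirical law of the scores.
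2. **Selection.** Choose a threshold rule $\hat h$ that maximizes $\psi(C(h,\hat P))$, or any threshold rule if no maximizer exists.
3. **Commitment.** Use $\hat h$ in all remaining periods.

---

### 5.3 Regret upper bound

**Theorem 4.** *For every regular metric, $\pi=\mathrm{OC}(\lceil T^{2/3}\rceil)$ satisfies $\Delta_\pi(T)\lesssim T^{2/3}$.*

The first phase costs $O(n)$, and the estimation error costs $O(T/\sqrt n)$.

### 5.4 Regret lower bound

**Theorem 5.** *If $\psi$ has a non-convex isometric, then $\Delta^*(T)\gtrsim T^{2/3}$ for all sufficiently large $T$.*

Take $a=\pm T^{-1/3}$ in Proposition 2. For about $T^{2/3}$ periods the learner cannot tell which rule is better. If it starts with the wrong one, then both switching and staying cost order $T^{2/3}$.

## 6 Classification and examples

A function is *semialgebraic* if its graph is defined by finitely many polynomial equations and inequalities. This includes all metrics built from arithmetic operations and roots.

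**Theorem 6.** *Let $\psi$ be regular and semialgebraic. Exactly one of the following holds as $T\to\infty$.*

*(i) $\tau$ is constant on $\mathcal Z\times[0,1]$, and $\Delta^*(T)\lesssim1$.*

*(ii) $\psi$ is quasi-concave, $\tau$ is not constant on that set, $\omega(\varepsilon)=O(\varepsilon^2)$, and $\Delta^*(T)\asymp\log T$.*

*(iii) $\psi$ is quasi-concave, $\omega(\varepsilon)\asymp\varepsilon^q$ for a rational $q\in[1,2)$, and $\Delta^*(T)\asymp T^{1-q/2}$.*

*(iv) $\psi$ has a non-convex isometric, and $\Delta^*(T)\asymp T^{2/3}$.*

*For every rational $\gamma\in(0,\frac12]$, some polynomial metric has $\Delta^*(T)\asymp T^\gamma$.*

Table 1 applies the theorem to standard metrics, with $\mathrm{TPR}=v/p$ and $\mathrm{TNR}=(1-p-u+v)/(1-p)$. The rectangle $\mathcal Z$ may be any rectangle on which $c$ lies strictly between the values of the constant classifiers and 1. The three logarithmic rows need a higher lower limit on $c$, given in Appendix D.

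| Metric | $\psi$ | Isometrics | $\Delta^*(T)$ |
|---|---|---|---|
| Accuracy | $1-p-u+2v$ | straight, $\tau=\frac12$ | $O(1)$ |
| G-mean | $\sqrt{\mathrm{TPR}\cdot\mathrm{TNR}}$ | $\tau_w>0$ | $\Theta(\log T)$ |
| H-mean | $2/(\mathrm{TPR}^{-1}+\mathrm{TNR}^{-1})$ | $\tau_w>0$ | $\Theta(\log T)$ |
| Macro-$F_1$ | $\frac v{p+u}+\frac{1-p-u+v}{2-p-u}$ | $\tau_w>0$ | $\Theta(\log T)$ |
| $F_\beta$ | $\frac{(1+\beta^2)v}{\beta^2p+u}$ | straight, $\tau=\frac c{1+\beta^2}$ | $\Theta(\sqrt T)$ |
| Jaccard | $\frac v{p+u-v}$ | straight, $\tau=\frac c{1+c}$ | $\Theta(\sqrt T)$ |
| Balanced accuracy | $\frac12(\mathrm{TPR}+\mathrm{TNR})$ | straight, $\tau=p$ | $\Theta(\sqrt T)$ |
| Cohen's kappa | $\frac{2(v-pu)}{p+u-2pu}$ | straight, $\tau=(1-c)p+\frac c2$ | $\Theta(\sqrt T)$ |
| Matthews | $\frac{v-pu}{\sqrt{p(1-p)u(1-u)}}$ | $\tau_w<0$ | $\Theta(T^{2/3})$ |
| Fowlkes–Mallows | $v/\sqrt{pu}$ | $\tau_w<0$ | $\Theta(T^{2/3})$ |

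*Table 1. Minimax regret of standard binary metrics.*

## 7 Discussion

The difficulty of optimizing a binary metric online can be read from its isometrics. Their convexity separates regret $O(\sqrt T)$ from regret of order $T^{2/3}$. Among convex isometrics, the rate depends on how their curvature compares with the sensitivity of their slope.

Three questions remain. First, our characterization concerns two classes, and with more classes we prove only Theorem 1. Second, a factor of at most $\log T$ separates our bounds for quasi-concave metrics that are not semialgebraic. Third, the minimax results take the scores as exact, which isolates the cost of non-decomposability. Matching bounds when the scores must also be learned would depend on the model used for them.

## References

Bartók, G., Foster, D., Pál, D., Rakhlin, A., Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39.

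Busa-Fekete, R., Szörényi, B., Dembczyński, K., Hüllermeier, E. (2015). Online F-measure optimization. *NeurIPS*.

Donoho, D., Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84.

Flach, P. (2003). The geometry of ROC space: understanding machine learning metrics through ROC isometrics. *ICML*.

Gill, R., Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13.

Kotłowski, W., Wydmuch, M., Schultheis, E., Babbar, R., Dembczyński, K. (2024). A general online algorithm for optimizing complex performance metrics. *ICML*. arXiv:2406.14743.

Koyejo, O., Natarajan, N., Ravikumar, P., Dhillon, I. (2014). Consistent binary classification with generalized performance metrics. *NeurIPS*.

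Liu, M., Zhang, X., Zhou, X., Yang, T. (2018). Faster online learning of optimal threshold for consistent F-measure optimization. *NeurIPS*.

Narasimhan, H., Vaish, R., Agarwal, S. (2014). On the statistical consistency of plug-in classifiers for non-decomposable performance measures. *NeurIPS*.

Narasimhan, H., Ramaswamy, H., Saha, A., Agarwal, S. (2015). Consistent multiclass algorithms for complex performance measures. *ICML*.

Neely, M. (2021). Fast learning for renewal optimization in online task scheduling. *Journal of Machine Learning Research* 22. arXiv:2007.09532.

*Online maximization of non-decomposable test and population utilities* (2026). arXiv:2612.26310.

Peeters, Y., den Boer, A., Mandjes, M. (2021). Continuous assortment optimization with logit choice probabilities under incomplete information. arXiv preprint, first posted 2018.

Yan, B., Koyejo, O., Zhong, K., Ravikumar, P. (2018). Binary classification with Karmic, threshold-quasi-concave metrics. *ICML*. arXiv:1806.00640.

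## Appendix A: Proofs for Section 3 and common tools

### Proof of Lemma 1

We use the following *crossing principle*. Suppose that along a directed segment in a slice of $\mathcal D$, the derivative of $\psi$ is positive wherever $\psi=c$. Then $\psi\ge c$ at one point implies $\psi>c$ at all later points. By Assumption 1(ii), this applies for $c\in[c'_-,c'_+]$ to every segment along which neither $\mathrm{FN}$ nor $\mathrm{FP}$ increases.

A slice is the rectangle $0\le\mathrm{FN}\le p$, $0\le\mathrm{FP}\le1-p$. Each ray starts at the perfect classifier, where $\psi>c'_+$. It ends on a far edge, from which $C^0$ or $C^1$ is reached by reducing errors. The crossing principle and Assumption 1(iii) give $\psi<c'_-$ at that end.

Hence each level is crossed exactly once, with non-zero radial derivative, and the implicit function theorem gives smoothness. Differentiating $\psi(\Gamma)=c$ in $w$ gives $v_w=\tau u_w$. Since $w$ is a smooth function of $\Gamma$, we have $\Gamma_w\ne0$ and so $u_w\ne0$. Finally $\mathrm{FP}_w=(1-\tau)u_w$, and $\mathrm{FP}$ rises from zero at $w=0$. Thus $u_w>0$, and $u_w\asymp1$ by compactness. ∎

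### Common tools

*Noise.* Let $\mathcal F_t$ be the history after period $t$. Let $h_t(\eta)$ be the probability that the policy predicts 1 in period $t$, given $\mathcal F_{t-1}$ and $\eta_t=\eta$. Put
$$M_t:=\mathbb E[O_t\mid\mathcal F_{t-1}]=C(h_t,P),\qquad \bar C_t:=\frac1t\sum_{i\le t}M_i\in K(P),\qquad \xi_t:=C_t-\bar C_t .$$
Then $\bar C_T=C(\bar h,P)$, where $\bar h:=T^{-1}\sum_{t\le T}h_t$. The Azuma–Hoeffding inequality gives
$$\mathbb E\xi_t=0,\qquad \mathbb P(|\xi_t|>y)\le Le^{-\kappa ty^2},\qquad \mathbb E|\xi_t|^2\lesssim1/t. \tag{A.1}$$
The vectors $M_t$, $\bar C_t$, $\xi_t$ and the bounds (A.1) carry over to the general protocol.

*Testing.* Given the scores, the law of the labels and predictions does not depend on $P$. So if $\mathrm{KL}(P\|P')\le1/(2n)$, the chain rule and Pinsker's inequality give, for every $\theta$ and $t\le n$,
$$\mathbb E_Ph_t(\theta)+\mathbb E_{P'}[1-h_t(\theta)]\ge\tfrac12. \tag{A.2}$$

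*Clipping.* Fix compact intervals $J,I$ such that $J\times I$ contains $\mathcal Z$ in its interior and lies in the interior of $\mathcal Z'$. Fix a smooth $S:\mathbb R\to[c'_-,c'_+]$ with $0\le S'\le1$. We choose it to be the identity near $I$, and constant on $(-\infty,c'_-]$ and on $[c'_+,\infty)$.

The function $\psi^+:=S\circ\psi$ is three times continuously differentiable on the convex set $\mathcal D$. It satisfies $\psi\le\psi^+$ wherever $\psi^+<\max I$. For $P\in\mathcal P$,
$$\psi(C_T)\le\psi^+(\bar C_T)+\langle\nabla\psi^+(\bar C_T),\xi_T\rangle+L|\xi_T|^2. \tag{A.3}$$
Indeed, if $|\xi_T|$ is below a small constant, then $C_T\in\mathcal D$ and $\psi^+(C_T)<\max I$, so Taylor's theorem applies. Otherwise (A.3) follows from boundedness.

## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 1

If $C$ is optimal, it maximizes $\langle\nabla\psi(C),\cdot\rangle$ on the convex set $K(P)$. So $h$ maximizes $\int(\eta-\tau(C))h\,\mathrm dP$, which proves the first claim.

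For the converse, write $C=\Gamma(z,w)$ and $\theta=\tau(C)$. On the slice of $C$, consider
$$\lambda:=v-\theta u=(1-\theta)p-(1-\theta)\mathrm{FN}-\theta\,\mathrm{FP}.$$
Monotonicity of $\tau(z,\cdot)$ gives, for every $w'$,
$$\lambda(\Gamma(z,w'))-\lambda(C)=\int_w^{w'}(\tau(z,y)-\theta)\,u_w(z,y)\,\mathrm dy\ge0. \tag{B.1}$$
Also, $\lambda$ strictly decreases along each ray. Hence $\psi(C')>\psi(C)$ implies $\lambda(C')>\lambda(C)$. A threshold rule with threshold $\theta$ maximizes $\lambda$ on $K(P)$, so no such $C'$ lies in $K(P)$. ∎

The same computation shows that $\{\psi\ge c\}$ is the intersection of the quadrant $\mathrm{FN},\mathrm{FP}\ge0$ with the tangent half-planes of the isometric. It is therefore convex.

### B.2 Proofs of the results in Section 4.3

#### Proof of Theorem 1

Write $K=K(P)$ and $g(C):=\max_{C'\in K}\langle\nabla\psi(C),C'-C\rangle$. Put $\sigma:=1/b$ in case (a) and $\sigma:=\langle\nabla\psi,\nu\rangle$ in case (b). The function
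$$m(x):=\min\{\sigma(C):C\in K,\ \psi(C)\ge\psi^*-x\},\qquad x\ge0,$$
is non-increasing and satisfies $m\asymp1$.

▷ *Step 1: progress at a given gap.* We claim that there are constants $x_0>0$ and $\gamma_0\in(0,\frac34]$ such that, for $C\in K$ and $x=\psi^*-\psi(C)$,
$$g(C)\ge\gamma_0x,\qquad\text{and}\qquad g(C)\ge0.85\,x\,\frac{m(x)}{m(x/10)}\quad\text{if }x\le x_0. \tag{B.2}$$

In case (a),
$$\langle\nabla\psi(C),C'-C\rangle=(\psi(C')-\psi(C))\,\sigma(C)/\sigma(C').$$
Taking for $C'$ a point that attains $m(x/10)$ gives both bounds.

In case (b), let $C'\in K$ and $y\in[0,1]$ satisfy $\psi(C'-y\nu)\ge\psi(C)$. Convexity of the superlevel set gives $\langle\nabla\psi(C),C'-y\nu-C\rangle\ge0$. Hence $g(C)\ge y\sigma(C)\ge y\,m(x)$.

For the first bound, take $C'$ optimal and $y=\kappa x$ with $\kappa$ small. For the second, let $C'$ attain $m(x/10)$ and take $y=0.85x/m(x/10)$. If $x\le x_0$ and $x_0$ is small, then $y\le1$ and
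$$\psi(C'-y\nu)\ge\psi(C)+0.9x-0.85x-Lx^2\ge\psi(C).$$

▷ *Step 2: few scales are slow.* Let $\bar x\ge x_0$ be a constant that bounds all gaps, and put
$$E:=\{y\in(0,\bar x]:\ y>x_0/2\ \text{ or }\ m(2y)<0.9\,m(y/10)\}.$$
Since $m$ is monotone,
$$\int_0^\infty\log\frac{m(y/10)}{m(2y)}\,\frac{\mathrm dy}y=\log20\cdot\log\frac{m(0+)}{m(\infty)}\lesssim1 .$$
The integrand is non-negative, so $\int_E\mathrm dy/y\lesssim1$. Consequently
$$W(x):=x\exp\Big(\frac1{\gamma_0}\int_{E\cap(0,x]}\frac{\mathrm dy}y\Big)$$
is increasing and $L$-Lipschitz, and $W(x)\asymp x$.

Call a gap $x>0$ *fast* if $x\le x_0$ and $m(x)\ge0.9\,m(x/10)$, and *slow* otherwise. Put $\gamma(x)=\frac34$ for fast $x$ and for $x=0$, and $\gamma(x)=\gamma_0$ for slow $x$. By (B.2), $g(C)\ge\gamma(x)x$. We claim that, for $t\ge1$,
$$W\Big(\Big(1-\frac{\gamma(x)}{t+1}\Big)x\Big)\le e^{-3/(4(t+1))}\,W(x). \tag{B.3}$$
For fast $x$ this holds because $W(x)/x$ is non-decreasing. For slow $x$, monotonicity of $m$ gives $[x/2,x]\subset E$. The left side then equals $(1-\frac{\gamma_0}{t+1})^{1+1/\gamma_0}W(x)$, which is at most $e^{-1/(t+1)}W(x)$.

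▷ *Step 3: the recursion.* Let $e_t:=\mathbb E[|\hat\eta_t-\eta_t|\mid\mathcal F_{t-1}]$. If $p(C_t)\in J$, then $M_{t+1}$ maximizes $\langle\nabla\psi(C_t),\cdot\rangle$ on $K$ up to $Le_{t+1}$. The gradient is Lipschitz on $\mathcal D_J$, so
$$\langle\nabla\psi(\bar C_t),M_{t+1}-\bar C_t\rangle\ge g(\bar C_t)-L(|\xi_t|+e_{t+1}).$$
If $p(C_t)\notin J$, then $|\xi_t|\gtrsim1$, and the same inequality holds by boundedness.

Put $x_t:=\psi^*-\psi(\bar C_t)\ge0$ and $\delta_t:=|\xi_t|+e_{t+1}+1/t$. Taylor's theorem gives
$$x_{t+1}\le\Big(1-\frac{\gamma(x_t)}{t+1}\Big)x_t+\frac{L\delta_t}{t+1}.$$
By (B.3) and the Lipschitz property, $W(x_{t+1})\le e^{-3/(4(t+1))}W(x_t)+L\delta_t/t$. Iterating gives, on every sample path,
$$x_T\lesssim T^{-3/4}\Big(1+\sum_{t<T}t^{-1/4}\delta_t\Big).$$
Also $|\psi(C_T)-\psi^*|\le x_T+L|\xi_T|$, by the same two cases. Taking expectations and using (A.1) proves the regret bound. When all $e_t=0$, Minkowski's inequality in $L^2$ proves the second claim. ∎

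#### Proof of Lemma 2

Take $J$, $I$ and $S$ from Appendix A. Choose a smooth $k:\mathbb R\to(0,\infty)$ with $k=1$ on $I$, $k'<0$ outside $I$, $k(-\infty)=\infty$ and $k(\infty)=0$. The function
$$\tilde r(p,c,w):=k(c)\,r(p,S(c),w)$$
has strictly negative derivative in $c$, and ranges over $(0,\infty)$.

The equation $r=\tilde r(p,c,w)$ therefore defines $c$ as a three times continuously differentiable function, for $p\in[p'_-,p'_+]$ and $(\mathrm{FN},\mathrm{FP})$ in the quadrant minus the origin. Its superlevel sets are dilates of those of $\psi$. They are convex once the origin is added, and they equal those of $\psi$ for $c\in I$. Its derivative in $v$ is positive, because dilation preserves normal directions.

Compose this function with a smooth non-decreasing map that is the identity up to $c'_+$ and eventually constant. The result is constant near the origin, so it extends smoothly there. Multiply it by a smooth cutoff in $p$ that equals 1 on $J$ and is supported in $(p'_-,p'_+)$. This is $\tilde\psi$.

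For $P\in\mathcal P$, the set $K(P)$ lies in the compact set $\mathcal D_J\cap\{\tilde\psi\le c_+\}$, on which $\tilde\psi_v>0$. So Assumption 2(b) holds with $\nu=(0,0,1)$. ∎

#### Proof of Theorem 2

We need two properties of the modulus, proved afterwards. The first is a form of an inequality of Glaeser (1963).

**Lemma 3.** *Let $\psi$ be quasi-concave. For $z\in\mathcal Z$, $w,w'\in[0,1]$ and $i\in\{p,c\}$,*
$$|\tau_i(z,w')-\tau_i(z,w)|\le L_1|\tau(z,w')-\tau(z,w)|^{1/2}, \tag{B.4}$$
*where $L_1$ is a constant. Moreover, for $y\ge0$ and $\varepsilon>0$,*
$$\omega(y)\lesssim(1+y^2/\varepsilon^2)\,(\omega(\varepsilon)+\varepsilon^2). \tag{B.5}$$

Let $C^*=\Gamma(z,w^*)$ be optimal for $P$, with $z=(p,\psi^*)$. By Lemma 2 it also maximizes $\tilde\psi$ on $K(P)$, with the same value. Put
$$x_t:=\psi^*-\tilde\psi(C_t),\qquad \varepsilon_t:=|x_t|+|p(C_t)-p|.$$
Theorem 1 and (A.1) give $\mathbb E\varepsilon_t^2\lesssim1/t$. By Taylor's theorem,
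$$\mathbb E[(t+1)x_{t+1}\mid\mathcal F_t]-tx_t\le R_t+L/t,\qquad R_t:=x_t-\langle\nabla\tilde\psi(C_t),M_{t+1}-C_t\rangle .$$
We show that $R_t\lesssim\omega(\varepsilon_t)+\varepsilon_t^2$. As $R_t$ is bounded, we may assume that $\varepsilon_t$ is below a small constant $\varepsilon_0$. Then $\tilde\psi=\psi$ near $C_t$, and $C_t=\Gamma(z',w)$ with $\|z'-z\|_1=\varepsilon_t$. The greedy choice lets us replace $M_{t+1}$ by $C^*$ in an upper bound for $R_t$.

The point $C^\circ:=\Gamma(z,w)$ satisfies $|C^\circ-C_t|\lesssim\varepsilon_t$ and $\psi(C^\circ)=\psi^*$. Hence $x_t-\langle\nabla\psi(C_t),C^\circ-C_t\rangle\lesssim\varepsilon_t^2$. Integrating along the isometric from $C^\circ$ to $C^*$ gives
$$R_t\le L\varepsilon_t^2+\psi_v(C_t)\int_w^{w^*}\big(\tau(z',w)-\tau(z,y)\big)u_w(z,y)\,\mathrm dy .$$
For $y$ between $w$ and $w^*$, monotonicity of $\tau(z,\cdot)$ gives
$$\mathrm{sign}(w^*-w)\big(\tau(z',w)-\tau(z,y)\big)\le L\varepsilon_t^2+\varepsilon_ts(z,w)-|\tau(z,y)-\tau(z,w)|.$$
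The last two terms together are at most $\varepsilon_ts(z,w)$. They are positive only on a set of length at most $\ell(z,w,\varepsilon_ts(z,w))$. This proves the bound on $R_t$.

By (B.5) with $\varepsilon=t^{-1/2}$, we get $\mathbb ER_t\lesssim\omega(t^{-1/2})+1/t$. Summing over $t$ bounds $T\,\mathbb Ex_T$ as claimed. Finally,
$$\mathbb E|\psi(C_T)-\tilde\psi(C_T)|\lesssim\mathbb P(\varepsilon_T\ge\varepsilon_0)\lesssim1/T.$$
∎

#### Proof of Lemma 3

For $w\le w'$, the function $f(z):=\tau(z,w')-\tau(z,w)$ takes values in $[0,1]$ on $\mathcal Z'$ and has uniformly bounded second derivatives. Let $\rho$ be the distance from $\mathcal Z$ to the boundary of $\mathcal Z'$. For $z\in\mathcal Z$ and $0<y\le\rho$, Taylor's theorem gives
$$0\le f(z)-y|f_i(z)|+Ly^2.$$
Take $y=\rho\sqrt{f(z)}$, or let $y\to0$ if $f(z)=0$. This proves (B.4).

For (B.5), monotonicity of $\omega$ lets us assume $y=\lambda\varepsilon$ with $\lambda\ge1$. Fix $(z,w)$, and write $s=s(z,w)$ and $\ell=\ell(z,w,ys)$. If $s\le4L_1^2y$, then $ys\ell\le4L_1^2\lambda^2\varepsilon^2$.

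Otherwise, (B.4) gives $s(z,w')\ge s/2$ on the set that defines $\ell$. Cut the corresponding range of $\tau$ into at most $5\lambda$ intervals of length at most $\varepsilon s/2$. One of them has a preimage of length at least $\ell/(5\lambda)$. Using any $w'$ in that preimage in the definition of $\omega$ gives $\omega(\varepsilon)\ge\varepsilon s\ell/(10\lambda)$. Thus $ys\ell\le10\lambda^2\omega(\varepsilon)$. ∎

### B.3 Proofs of the results in Section 4.4

#### Proof of Theorem 3

The next lemma limits what a policy can gain from the noise. Its proof follows that of the theorem.

**Lemma 4.** *Let $\psi$ be quasi-concave and $P\in\mathcal P$. Let $h^*$ be optimal, with $C(h^*,P)=\Gamma(z,w^*)$ and $\tau^*=\tau(z,w^*)$. Put*
$$\Lambda(h):=\int|\eta-\tau^*|\,|h-h^*|\,\mathrm dP,\qquad G(h):=\int|h-h^*|\,\mathrm dP .$$
*Every policy satisfies*
$$\Delta_\pi(T,P)/T\ge\kappa\,\mathbb E\Lambda(\bar h)-L\,s(z,w^*)\,\mathbb E\big[G(\bar h)|\xi_T|\big]-L/T .$$

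By Proposition 1, $\Lambda(h)=\int(\eta-\tau^*)(h^*-h)\,\mathrm dP$, so $\Lambda$ is affine in $h$.

▷ *Step 1: building blocks.* By Assumption 1(iv) and compactness, there is $d>0$ such that, on $\mathcal B$,
$$v-\tau u\ge4d,\qquad \tau(1-u)-\mathrm{FN}\ge4d. \tag{B.6}$$
In particular $\tau\in[4d,1-4d]$. Given $\theta\in[3d,1-3d]$, define two measures.

- $U(x,f)$ has total mass $x$, with weight $f/(1-\theta-d)$ at $\theta+d$ and the rest at 1. Predicting 1 on it produces $f$ false positives.
- $V(x,f)$ has total mass $x$, with weight $f/(\theta-d)$ at $\theta-d$ and the rest at 0. Predicting 0 on it produces $f$ false negatives.

Consider a point $\Gamma(z,w)$ with $|\tau(z,w)-\theta|\le d$. By (B.6) and Lemma 1, $U(u,\mathrm{FP})$ has weight $\asymp w$ at $\theta+d$ and weight $\asymp1$ at 1. Likewise, $V(1-u,\mathrm{FN})$ has weight $\asymp1-w$ at $\theta-d$ and weight $\asymp1$ at 0.

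▷ *Step 2: the logarithmic term.* Since $\tau$ is not constant, the interior of $\mathcal Z\times[0,1]$ contains a segment $(z_a,w_a)$, $|a|\le a_0$, along which $\theta_a:=\tau(z_a,w_a)$ has derivative at least $\kappa$. Put $Q_a:=\Gamma(z_a,w_a)$ and $\theta:=\theta_0$.

Let $P_a$ be the sum of the measure with constant density $\zeta$ on $(\theta-d,\theta+d)$ and the two blocks
$$U\Big(u(Q_a)-\zeta(\theta+d-\theta_a),\ \ \mathrm{FP}(Q_a)-\zeta\int_{\theta_a}^{\theta+d}(1-\eta)\,\mathrm d\eta\Big),$$
$$V\Big(1-u(Q_a)-\zeta(\theta_a-\theta+d),\ \ \mathrm{FN}(Q_a)-\zeta\int_{\theta-d}^{\theta_a}\eta\,\mathrm d\eta\Big).$$
Fix $\zeta$ and $a_0$ small. Then $|\theta_a-\theta|\le d/2$, and the four atomic weights are bounded away from zero and continuously differentiable in $a$. The continuous part does not depend on $a$. So the Fisher information of one observation is at most $L$.

Thresholding at $\theta_a$ produces $Q_a$. By Proposition 1 this rule is optimal, and $P_a\in\mathcal P$.

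We have $P_a(|\eta-\theta_a|\le y)\le Ly$ for all $y>0$. Hence $\Lambda(h)\ge y(G(h)-Ly)$, and optimizing over $y$ gives $\Lambda(h)\gtrsim G(h)^2$. By the inequality of arithmetic and geometric means, the middle term in Lemma 4 is absorbed by the other two. Thus
$$\Delta_\pi(T,P_a)\ge\kappa\sum_{t\le T}\mathbb E\,\Lambda(h_t)-L .$$

Following Peeters et al. (2021), summarize $h_t$ by its volume:
$$\hat\theta_t:=\theta+d-\int_{\theta-d}^{\theta+d}h_t(\eta)\,\mathrm d\eta .$$
This is an estimator based on $t-1$ periods. Since $G(h_t)\ge\zeta|\hat\theta_t-\theta_a|$, we have $\Lambda(h_t)\gtrsim(\hat\theta_t-\theta_a)^2$.

Draw $a$ from the density $a_0^{-1}\cos^2(\pi a/(2a_0))$ on $[-a_0,a_0]$. It vanishes at the endpoints and has finite Fisher information $\mathcal I_0$. The Van Trees inequality (Gill and Levit, 1995) states that
$$\mathbb E(\hat\theta_t-\theta_a)^2\ge\frac{(\mathbb E\,\mathrm d\theta_a/\mathrm da)^2}{\mathbb E\,\mathcal I_{t-1}(a)+\mathcal I_0},$$
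where $\mathcal I_{t-1}(a)\le L(t-1)$ is the Fisher information of the history. The right side is at least $\kappa/t$. Therefore
$$\Delta_\pi(T)\ge\kappa\log T-L. \tag{B.7}$$

▷ *Step 3: two nearby isometrics.* Put $\varepsilon=T^{-1/2}$. We fix a large constant $\mu\ge8$, then a constant $B$ that is large in terms of $\mu$, and then take $T$ large. The constants $L$ and $\kappa$ do not depend on $\mu$ or $B$. If $\omega(\varepsilon)<B\varepsilon^2$, then (B.7) already proves the theorem. So assume $\omega(\varepsilon)\ge B\varepsilon^2$.

Choose $(z,w)$ such that $s=s(z,w)$ and $\ell=\ell(z,w,\varepsilon s)$ satisfy $\varepsilon s\ell\ge\omega(\varepsilon)/2$. Then $s\ge B\varepsilon/2$. Let $\mathcal A\subset[0,1]$ be the interval that defines $\ell$.

Choose a signed coordinate direction $e$ with $|\tau_e(z,w)|=s$ and $z':=z+\mu\varepsilon e\in\mathcal Z$. For $w'\in\mathcal A$, Taylor's theorem and (B.4) give
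$$|\tau(z',w')-\tau(z,w)-\mu\varepsilon\tau_e(z,w)|\le\varepsilon s+\mu\varepsilon L_1\sqrt{\varepsilon s}+L\mu^2\varepsilon^2\le2\varepsilon s,$$
because $B$ is large. For the same reason, $s(z,w')\le2s$ and $s(z',w')\le2s$.

Put $\theta:=\tau(z,w)+\frac12\mu\varepsilon\tau_e(z,w)$. We can label $z,z'$ as $z_1,z_2$ so that, for all $w'\in\mathcal A$,
$$\tau(z_1,w')-\theta\ \text{ and }\ \theta-\tau(z_2,w')\ \text{ both lie in }\ [\mu\varepsilon s/4,\ \mu\varepsilon s]. \tag{B.8}$$
For large $T$ we also have $\mu\varepsilon s\le d/2$.

▷ *Step 4: two nearby laws.* Let $[w_1,w_2]$ be the middle third of $\mathcal A$. Then $\ell\le3\min\{w_1,1-w_2\}$ and $w_2\le2w_1$. Put $Q_j:=\Gamma(z_j,w_j)$ and $m:=u(z_1,w_2)-u(z_1,w_1)\asymp\ell$. Define
$$P_1:=U\big(u(Q_1),\ \mathrm{FP}(Q_1)\big)+m\delta_\theta+V\big(1-u(Q_1)-m,\ \mathrm{FN}(Q_1)-\theta m\big),$$
$$P_2:=U\big(u(Q_2)-m,\ \mathrm{FP}(Q_2)-(1-\theta)m\big)+m\delta_\theta+V\big(1-u(Q_2),\ \mathrm{FN}(Q_2)\big).$$

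We compare these blocks with the reference blocks $U(u,\mathrm{FP})$ at $(z_1,w_1)$ and $V(1-u,\mathrm{FN})$ at $(z_1,w_2)$. The total masses differ by $O(\mu\varepsilon)$. For the second arguments we use $\mathrm{FN}_w=-\tau u_w$, $\mathrm{FP}_w=(1-\tau)u_w$, (B.8), and the product form of $\mathrm{FN}$ and $\mathrm{FP}$ in Lemma 1:
$$\begin{aligned}
\mathrm{FN}(Q_1)-\theta m&=\mathrm{FN}(z_1,w_2)+O(\mu\varepsilon\ell),\\
\mathrm{FN}(Q_2)&=\mathrm{FN}(z_1,w_2)+O(\mu\varepsilon(1-w_2)),\\
\mathrm{FP}(Q_2)-(1-\theta)m&=\mathrm{FP}(z_1,w_1)+O(\mu\varepsilon\ell)+O(\mu\varepsilon w_2).
\end{aligned}$$
By Step 1 and the choice of $w_1,w_2$, every block weight equals its reference weight times $1+O(\mu\varepsilon)$. Hence $P_1$ and $P_2$ are probability measures for large $T$, and
$$\mathrm{KL}(P_1\|P_2)\le\chi^2(P_1\|P_2)\le L\mu^2/T .$$

By (B.8), thresholding at $\tau(Q_j)$ produces $Q_j$ under $P_j$. By Proposition 1 this rule is optimal, and $P_j\in\mathcal P$. It labels the atom $\theta$ as 0 under $P_1$ and as 1 under $P_2$.

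▷ *Step 5: the loss exceeds the gain.* Put $F:=|\bar h(\theta)-h^*(\theta)|\in[0,1]$. By (A.2) with $n\asymp T/\mu^2$, one of the two laws has $\mathbb EF\ge\kappa/\mu^2$. We work under that law.

Write $G(\bar h)=mF+G'$, where $G'\le1$ comes from the other four atoms. These are at distance at least $d/2$ from the optimal threshold, so
$$\Lambda(\bar h)\ge\tfrac14\mu\varepsilon s\,mF+\tfrac12d\,G'.$$
Since $G'|\xi_T|\le\sqrt{G'}\,|\xi_T|$, the terms with $G'$ in Lemma 4 contribute at least $-L/T$. By (A.1),
$$\mathbb E[F|\xi_T|]\le\sqrt\mu\,\varepsilon\,\mathbb EF+\mathbb E\big[|\xi_T|\mathbf 1\{|\xi_T|>\sqrt\mu\,\varepsilon\}\big]\le\sqrt\mu\,\varepsilon\,\mathbb EF+L\varepsilon e^{-\kappa\mu}.$$
As $s(z_j,w_j)\le2s$, Lemma 4 yields
$$\Delta_\pi(T)/T\ge\varepsilon sm\big[(\kappa\mu-L\sqrt\mu)\,\mathbb EF-Le^{-\kappa\mu}\big]-L/T .$$
For a large fixed $\mu$, the bracket is at least $\kappa/\mu$. Since $\varepsilon sm\gtrsim\omega(\varepsilon)$, we obtain $\Delta_\pi(T)\ge(\kappa/\mu)\,T\omega(\varepsilon)-L$. Averaging this with (B.7) completes the proof. ∎

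#### Proof of Lemma 4

Let $C^*=C(h^*,P)$, $C=C(h,P)$ and $x=\psi^*-\psi^+(C)\ge0$. We first show that
$$\Lambda(h)\lesssim x,\qquad |\nabla\psi^+(C)-\nabla\psi^+(C^*)|\lesssim\sqrt x+s(z,w^*)\,G(h). \tag{B.9}$$
Both bounds are trivial if $x$ exceeds a small constant. Otherwise $\psi^+=\psi$ near $C$, and $C=\Gamma((p,\psi^*-x),w)$ for some $w$. The point $C^\circ=\Gamma(z,w)$ is within $Lx$ of $C$.

With $\lambda=v-\tau^*u$, we have $\Lambda(h)=\lambda(C^*)-\lambda(C)$. Let $\mathcal W$ be the interval between $w^*$ and $w$. By (B.1),
$$D:=\lambda(C^\circ)-\lambda(C^*)\asymp\int_{\mathcal W}|\tau(z,y)-\tau^*|\,\mathrm dy .$$
Now $\Lambda(h)+D=\lambda(C^\circ)-\lambda(C)\lesssim x$, and both summands are non-negative. This proves the first bound in (B.9), and also $D\lesssim x$. Since $\tau(z,\cdot)$ is Lipschitz, $|\tau(z,w)-\tau^*|^2\lesssim D\lesssim x$.

For $i\in\{p,c\}$, put $n_i:=v_i-\tau u_i$. Differentiating $\psi(\Gamma)=c$ in $p$ and $c$ gives
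$$\nabla\psi=(-n_p,-\tau,1)/n_c,\qquad n_c=1/\psi_v\asymp1 .$$
Differentiating $v_w=\tau u_w$ gives $\partial_wn_i=\tau_iu_w-\tau_wu_i$. Hence $|\partial_w(\nabla\psi\circ\Gamma)|\lesssim s+\tau_w$. Integrating over $\mathcal W$ and using (B.4), we get
$$|\nabla\psi(C^\circ)-\nabla\psi(C^*)|\lesssim s(z,w^*)|w-w^*|+\int_{\mathcal W}|\tau(z,y)-\tau^*|^{1/2}\mathrm dy+|\tau(z,w)-\tau^*| .$$
The last two terms are $O(\sqrt x)$, the first of them by the Cauchy–Schwarz inequality. Moreover, $|w-w^*|\lesssim|u(C^\circ)-u(C^*)|\le G(h)+Lx$ and $|\nabla\psi(C)-\nabla\psi(C^\circ)|\lesssim x$. This proves (B.9).

Now take $h=\bar h$. By (A.3) and $\mathbb E\xi_T=0$,
$$\Delta_\pi(T,P)/T\ge\mathbb Ex-\mathbb E\langle\nabla\psi^+(\bar C_T)-\nabla\psi^+(C^*),\xi_T\rangle-L/T .$$
Insert (B.9), and use $L\sqrt x\,|\xi_T|\le x/2+L^2|\xi_T|^2/2$ together with (A.1). ∎

## Appendix C: Proofs for Section 5

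### Proof of Proposition 2

By continuity, there are $z=(p,c)$ in the interior of $\mathcal Z$ and $0<w_1<w_2<1$ with $\tau_w(z,\cdot)<0$ on $[w_1,w_2]$. Write $Q_j=\Gamma(z,w_j)=(p,u_j,v_j)$. Consider the law with masses $1-u_2$, $u_2-u_1$ and $u_1$ at
$$\eta_{\rm lo}=\frac{p-v_2}{1-u_2},\qquad \theta=\frac{v_2-v_1}{u_2-u_1},\qquad \eta_{\rm hi}=\frac{v_1}{u_1},$$
respectively. Assumption 1(iv) and strict concavity of the arc give
$$0<\eta_{\rm lo}<\tau(Q_2)<\theta<\tau(Q_1)<\eta_{\rm hi}<1. \tag{C.1}$$

▷ *The only optima are $Q_1$ and $Q_2$.* In the $(u,v)$-plane, the upper boundary of the feasible set is the polygon through $C^0,Q_1,Q_2,C^1$. By Assumption 1(iv), the crossing principle applies from $C^0$ to $Q_1$ and from $C^1$ to $Q_2$. So $\psi<c$ on these two edges, except at $Q_1$ and $Q_2$.

Every other feasible point lies strictly below one of these edges or strictly below the arc. The crossing principle in the direction of $v$ shows that $\psi<c$ there too. By (C.1), no atom equals $\tau(Q_j)$, so only $h^j$ produces $Q_j$.

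▷ *The optima are stable.* Split the lowest atom into two equal atoms at $\eta_{\rm lo}\pm\zeta$. Write $\eta^i$ for the four atoms, $q$ for their weights, and $q^0$ for the initial weights. View a classifier as a point of $[0,1]^4$, and let $f(h;q,\zeta)$ be its metric value.

At $(q^0,0)$, the only maximizers of $f$ are the vertices $h^1$ and $h^2$. At $h^j$ the partial derivatives are $q^0_i\psi_v(Q_j)(\eta^i-\tau(Q_j))$. By (C.1), $f$ strictly decreases along every edge leaving $h^j$. By continuity of the gradient,
$$f(h)\le f(h^j)-\kappa\|h-h^j\|_1$$
on a fixed neighbourhood of $h^j$, for all $(q,\zeta)$ near $(q^0,0)$. Outside these two neighbourhoods, compactness gives a uniform gap. This proves (i) for all such $(q,\zeta)$. The corresponding laws lie in $\mathcal P$, because $z$ is interior.

▷ *The tie can be broken.* Fix a small $\zeta>0$. The difference $H(q):=f(h^1;q,\zeta)-f(h^2;q,\zeta)$ vanishes at $q^0$. Its partial derivative in $q_i$ there is
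$$\big(\psi_p(Q_1)-\psi_p(Q_2)\big)\eta^i+\psi_v(Q_1)(\eta^i-\tau(Q_1))_+-\psi_v(Q_2)(\eta^i-\tau(Q_2))_+ .$$
Suppose that these four numbers were equal. The two lowest atoms would force $\psi_p(Q_1)=\psi_p(Q_2)$, and the common value would be zero. But the value at $\theta$ would then be $-\psi_v(Q_2)(\theta-\tau(Q_2))<0$, a contradiction.

So $H$ has positive derivative in some direction $e$ with $\sum_ie_i=0$. The weights $q^0+ae$, for small $|a|$, give (ii). ∎

### Proof of Theorem 4

Let $n=\lceil T^{2/3}\rceil$, and let $\delta$ be the largest difference between the distribution functions of $\hat P$ and $P$. The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\delta>y)\le2e^{-2ny^2}$, gives $\mathbb E\delta\lesssim n^{-1/2}$.

For a threshold rule $h$, the three integrands in $C(h,\cdot)$ are monotone with values in $[0,1]$. Hence $|C(h,\hat P)-C(h,P)|\lesssim\delta$ for all threshold rules simultaneously. With $R:=\delta+n/T+|\xi_T|$, it follows that $|C_T-C(\hat h,\hat P)|\lesssim R$.

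By Proposition 1, some threshold rule $h^*$ is optimal for $P$. If $R$ is below a small constant, the maximizer $\hat h$ exists and
$$\psi^+(C_T)\ge\psi^+(C(\hat h,\hat P))-LR\ge\psi^+(C(h^*,\hat P))-LR\ge\psi^*-2LR .$$
The last number lies in the interior of $I$, so $\psi(C_T)\ge\psi^*-2LR$. For larger $R$, this bound holds by boundedness after increasing $L$. Thus $\Delta_\pi(T,P)\lesssim T\,\mathbb ER\lesssim T^{2/3}$. ∎

### Proof of Theorem 5

Take the laws $P_{\pm a}$ of Proposition 2 with $a=T^{-1/3}$. Their divergence is $O(a^2)$, so (A.2) holds for some $n\le T$ with $n\asymp T^{2/3}$. Put $N:=n^{-1}\sum_{t\le n}h_t(\theta)\in[0,1]$. Then
$$\bar h(\theta)\gtrsim aN,\qquad 1-\bar h(\theta)\gtrsim a(1-N).$$

On $K(P)$ we have $\psi^*-\psi^+\ge\min\{\psi^*-\psi,\ c_--\min I\}$. Under $P_a$, Proposition 2 therefore gives
$$\psi^*-\psi^+(\bar C_T)\gtrsim\min\{\bar h(\theta),a\}\gtrsim aN .$$
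Under $P_{-a}$, the same bound holds with $1-N$ in place of $N$. By (A.1), (A.2) and (A.3),
$$\Delta_\pi(T,P_a)+\Delta_\pi(T,P_{-a})\ge\kappa Ta-L\sqrt T\gtrsim T^{2/3}$$
for large $T$. ∎

## Appendix D: Proofs for Section 6

### Proof of Theorem 6

▷ *Constant threshold.* Suppose that $\tau\equiv\theta$ on $\mathcal Z\times[0,1]$. Each isometric with $z\in\mathcal Z$ is then the whole intersection of a slice with a line of slope $\theta$. By Proposition 1, the vector $C$ produced by $\mathbf 1\{\eta>\theta\}$ lies on the same line as an optimum. So it is optimal.

By Taylor's theorem and boundedness, $\psi(C+\xi)\ge\psi^*+\langle\nabla\psi(C),\xi\rangle-L|\xi|^2$ whenever $C+\xi\in\mathcal C$. By (A.1), this fixed rule has regret at most $L$.

▷ *The other cases.* Case (iv) follows from Theorems 4 and 5. Suppose now that $\psi$ is quasi-concave and $\tau$ is not constant.

By the Tarski–Seidenberg theorem, implicit definitions, derivatives and suprema preserve semialgebraicity. The function $\ell$ is the difference of the endpoints of an interval, so $\omega$ is semialgebraic. A semialgebraic function of $\varepsilon>0$ either vanishes near 0 or is asymptotic to $b\varepsilon^q$ with $b\neq0$ and $q$ rational (see van den Dries and Miller, 1996). Here $q\ge1$, since $\omega(\varepsilon)\lesssim\varepsilon$. Theorems 2 and 3 now give (iii) if $q<2$, and (ii) otherwise.

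▷ *All exponents occur.* Take integers $0\le i<k$, put $y=p-\frac12$, and let
$$\psi(p,u,v)=v-\big(\tfrac12+y^{i+1}\big)u-\tfrac12y^{2k}u^2 .$$
At $y=0$ this is $v-u/2$, for which the inequalities in Assumption 1 are strict at all levels in $(0,\frac14)$. So $\psi$ is regular on small rectangles around $(\frac12,\frac18)$.

Here $\tau=\frac12+y^{i+1}+y^{2k}u$, so $\psi$ is quasi-concave. For small $|y|$ we have $s\asymp|y|^i$ and $\ell(z,w,x)\asymp\min\{1,x/y^{2k}\}$. Therefore
$$\omega(\varepsilon)\asymp\sup_{y}\min\{\varepsilon|y|^i,\ \varepsilon^2|y|^{2i-2k}\}\asymp\varepsilon^{2k/(2k-i)} .$$
The minimax regret is of order $T^{(k-i)/(2k-i)}$. The choice $i/k=(1-2\gamma)/(1-\gamma)$ gives the exponent $\gamma$. ∎

### Verification of Table 1

Undefined values of the metrics are set to zero. Parts (i) and (iii) of Assumption 1 are then immediate, and $\psi_v>0$ on $\mathcal B$ in every row.

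*Straight isometrics.* On a slice, each of these metrics is a ratio $a/b$ of affine functions with $b>0$. Hence
$$\langle\nabla\psi(C),C-C^j\rangle=(\psi(C)-\psi(C^j))\,b(C^j)/b(C)>0 .$$
The listed thresholds lie in $(0,1)$. Since $\ell\equiv1$, we have $\omega(\varepsilon)\asymp\varepsilon$ unless $\tau$ is constant.

*Convex isometrics.* If $\tau_w>0$, then $\ell(z,w,y)\lesssim y$, so $\omega(\varepsilon)\lesssim\varepsilon^2$. Write $\alpha=\mathrm{TPR}$ and $\beta=\mathrm{TNR}$. The G-mean and H-mean have positive derivatives in $\alpha$ and $\beta$ on $\mathcal B$, and their isometrics are arcs of hyperbolas.

- For the G-mean, Assumption 1(iv) reads $\alpha,\beta>\frac12$. Since $\alpha,\beta\ge c^2$, it holds for $c>1/\sqrt2$.
- For the H-mean, it reads $\alpha^{-2},\beta^{-2}<2/c$. Since $\alpha^{-1},\beta^{-1}\le2/c-1$, it holds for $c>3-\sqrt5$.
- For macro-$F_1$, the isometric is $v=\varphi(p+u)$ with $\varphi(x)=\frac12[(2c-1)x+(1-c)x^2]$. So $\tau=c-\frac12+(1-c)(p+u)$, which lies in $(0,1)$ for $c\in(\frac12,1)$. The left sides of (B.6) equal $\varphi(p)-\frac12(1-c)u^2$ and $\varphi(1-p)-\frac12(1-c)(1-u)^2$. Both are positive when $(2c-1)\min\{p,1-p\}>1-c$.

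*Concave isometrics.* The Matthews and Fowlkes–Mallows isometrics lie on the curves
$$v=pu+c\sqrt{p(1-p)u(1-u)}\qquad\text{and}\qquad v=c\sqrt{pu},$$
with $c>0$ and $c>\sqrt p$, respectively. Both curves have negative second derivative, pass through $(0,0)$, and reach height at least $p$ at $u=1$. Their tangents therefore satisfy $(p-v)/(1-u)<\tau<v/u$. This gives parts (ii) and (iv) of Assumption 1. ∎
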